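# Sharp Rates for Bi-Lipschitz Normalizing Flows on Supports with Holes and Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a normalizing flow with a Gaussian base and bi-Lipschitz constant $L$ can fit a density whose support is connected but topologically nontrivial. The constant is known to diverge as the error tends to zero, and we find the rate. The target is assumed to be smooth and to vanish at the edge of its support like a bump function. If the support is a tube around a closed manifold of codimension at least four, the least Kullback–Leibler or total variation error is $L^{-(2j+1)}$ up to logarithms, where $j$ is the degree of the first nonzero homotopy group. In dimensions two and three, all smooth connected supports are classified. In particular, the rate is $L^{-3}$ for an unknotted solid torus and $L^{-2}$ for a knotted one.

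## I. Introduction

Normalizing flows model a density as the image of a known base measure, usually Gaussian, under a learned homeomorphism [1], [2]. Their limitations have been studied from several directions. Some authors control the Lipschitz constants of the map and its inverse, to guarantee invertibility [3] or numerical stability [4]. Others examine the topological restrictions on continuous maps, for neural differential equations [5] and for autoencoders [6], [7]. Cornish, Caterini, Deligiannidis and Doucet [8] proved that these two issues are linked. If the supports of the base and the target are not homeomorphic, the bi-Lipschitz constant must diverge along every approximating sequence.

That theorem gives no rate, and so it does not say what a given hole or knot costs. The closest quantitative results are the lower bounds of Verine, Negrevergne, Rossi and Chevaleyre [9], which compare masses with volumes, and the isoperimetric bounds for separated modes in [10], [11]. Iske and Schönlieb [12] study approximation when no uniform bound is placed on the constants. To our knowledge, no earlier rate reflects the topology of a *connected* support. This paper supplies such rates, with upper and lower bounds that match up to logarithms.

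The tools are classical. The upper bound combines Morse theory [13], Moser's theorem on volume forms [14], and a volume analogue of the Liouville fields of symplectic topology [15]. One lower bound uses the Gaussian rotation of Maurey and Pisier [16]. The other uses a random grid in the manner of Federer and Fleming [17], and follows the principle that a set of small Hausdorff content is nearly of lower dimension [18].

Sections II-A and II-B describe the targets and the approximation problem. Sections II-C and II-D construct the approximating flows, and Section II-E proves the main theorem. To state its principal consequence, let $\mathcal E(K,L)$ be the least error of a $K$-Lipschitz generator with an $L$-Lipschitz inverse. Suppose the support is a tube around a closed connected manifold of codimension at least four, whose first nonzero homotopy group has degree $j$. Then

$$
\frac{c}{K^{j+1}L^{j}}\;\le\;\mathcal E(K,L)\;\le\;\frac{\log^C(KL)}{K^{j+1}L^{j}} \tag{1}
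$$

whenever $\min(K,L)\ge\log^C(KL)$. Section III derives (1) and the classification in dimensions two and three. One lemma is proved in the Appendix.

## II. Problem Formulation

### A. Targets and Their Topology

Let $d\ge2$. The set $\Omega\subset\mathbb R^d$ is the interior of a compact, connected, smooth $d$-manifold with boundary. After a translation, $0\in\Omega$. The target probability measure $\mu$ has a density $p$ that vanishes outside $\Omega$ and satisfies

$$
p=h\exp(-\varrho^{-\beta})\quad\text{on }\Omega. \tag{2}
$$

Here $\beta>0$, the functions $h>0$ and $\varrho$ are smooth on $\overline\Omega$, and $\varrho$ is positive in $\Omega$ and vanishes on $\partial\Omega$ with nonzero gradient. Diffeomorphisms preserve this class. The lower bounds use only that $p$ is positive and continuous on $\Omega$ and zero elsewhere. Constants $c,C>0$ depend only on $\mu$ and may change from line to line.

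For integers $1\le a,b\le d$, we say that $\Omega$ has *type* $(a,b)$ if there is a Morse function $\psi$ on $\mathbb R^d\setminus\{0\}$ such that:

- $\psi=\log|x|$ near $0$ and near infinity;
- zero is a regular value, and $\{\psi<0\}=\Omega\setminus\{0\}$;
- critical points in $\Omega$ have index at least $a$, and the others have index at least $b$.

Take closed balls $B_0\subset\Omega$ and $B_1\supset\overline\Omega$ about the origin, small and large respectively. By the correspondence between Morse functions and handles [13], $\Omega$ has type $(a,b)$ if $\overline\Omega$ is built from $B_0$ with handles of index at least $a$, and $B_1$ is built from $\overline\Omega$ with handles of index at least $b$. Handles of index zero can be cancelled, so every $\Omega$ has type $(1,1)$.

For $d=3$, write $\mathbb S^3=\mathbb R^3\cup\{\infty\}$. We call $\Omega$ *knotted* if some component of $\mathbb S^3\setminus\Omega$ is not a handlebody. A ball counts as a handlebody.

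### B. The Approximation Problem for Flows

Let $\gamma$ be the standard Gaussian measure, with density $\varphi$. A flow is a bi-Lipschitz bijection $f$ of $\mathbb R^d$. We write $g=f^{-1}$ and let $q$ be the density of $f_\#\gamma$. The loss $\mathcal D(f)$ is any one of

$$
\mathrm H^2=\int(\sqrt p-\sqrt q)^2,\qquad \mathrm{TV}=\int(p-q)_+,\qquad \mathrm{KL}=\int p\log\frac pq .
$$

The last is the excess risk of maximum likelihood training. For $K,L\ge2$, set $\Lambda=\log(KL)$ and

$$
\mathcal E(K,L)=\inf\{\mathcal D(f):\ \operatorname{Lip}(f)\le K,\ \operatorname{Lip}(g)\le L\}.
$$

Since $\mathrm H^2\le\min(2\,\mathrm{TV},\mathrm{KL})$, it suffices to prove lower bounds for $\delta:=\mathrm H^2$. Let $\nu=g_\#\mu$. The inequalities $\int_{\Omega^c}q\le\delta$ and $p\le2q+2(\sqrt p-\sqrt q)^2$ give

$$
\gamma\{z:f(z)\notin\Omega\}\le\delta,\qquad \nu\le2\gamma+\nu', \tag{3}
$$

where $\nu'$ is a positive measure of mass $2\delta$.

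The decay in (2) separates the cost of topology from the cost of a sharp edge. If instead $p\ge p_0>0$ on $\Omega$, the Jacobian bound $q\le L^d\varphi\circ g$, of the kind used in [9], gives $\delta\ge\gamma\{\varphi\le p_0L^{-d}/4\}\ge cL^{-d}$ even for a ball.

Moving $\mu$ by a fixed compactly supported diffeomorphism changes the required Lipschitz constants only by constant factors. Such diffeomorphisms are supplied by the following result.

**Moser's theorem** [14]. *Suppose two smooth positive measures on a connected orientable manifold agree outside a compact set, and their difference has integral zero. Then a compactly supported diffeomorphism carries one to the other.*

### C. An Expanding Vector Field on Gaussian Space

Let $\mathcal C=\mathbb S^{d-1}\times\mathbb R$ have coordinates $(\theta,t)$, the product metric, and the measure $\omega=e^{-t}\,dt\,d\theta$, where $d\theta$ is the uniform probability measure. Let $T_s(\theta,t)=(\theta,t+s)$. We identify $\mathbb R^d\setminus\{0\}$ with $\{t>0\}$ by

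$$
\theta=z/|z|,\qquad t=-\log\gamma\{z':|z'|>|z|\}.
$$

This identifies $\gamma$ with the restriction of $\omega$. On $\{t\ge1\}$,

$$
|z|\asymp\sqrt t,\qquad dt/d|z|\asymp\sqrt t. \tag{4}
$$

When $\Omega$ is viewed in $\mathcal C$, its origin is replaced by $\{t\le0\}$.

**Lemma 1.** *Let $\Omega$ have type $(a,b)$. After $\Omega$ is moved by a compactly supported diffeomorphism fixing $0$, there are a number $t_1$ and a smooth vector field $u$ on $\mathcal C$, with flow $\Phi_s$, having these properties.*

1. *The boundary $\partial\Omega$ lies in $\{2<t<t_1\}$, and $u=-\partial_t$ outside this band.*
2. *The field $u$ is transverse to $\partial\Omega$ and points into $\Omega$.*
3. *For every Borel set $E$, $\omega(\Phi_sE)=e^s\omega(E)$.*
4. *Suppose the orbit from $x$ to $\Phi_s(x)$, $s\ge0$, spends time $s'$ in $\Omega$ and time $s''$ outside. Then*

$$
\|\mathrm D\Phi_s(x)\|\le C(2+s)^Ce^{s'/a+s''/b},\qquad \|\mathrm D\Phi_s(x)^{-1}\|\le C(2+s)^C. \tag{5}
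$$

The proof is in the Appendix. Near a critical point of index $k$, the field divides the growth of volume equally among $k$ directions, which accounts for the rates $1/a$ and $1/b$.

### D. Approximating Flows

The approximants move each point along its orbit. Running the field backward compresses the complement of $\Omega$, at the expense of $K$. Running it forward and then translating preserves $\gamma$ but carries the compressed holes into the Gaussian tail, at the expense of $L$. The two gains multiply.

**Lemma 2.** *Let $\Omega$ have type $(a,b)$, and let $S_1,S_2\ge0$ with $S=S_1+S_2\ge2$. There is a smooth flow with*

$$
\operatorname{Lip}(g)\le CS^Ce^{S_1/a},\qquad \operatorname{Lip}(f)\le CS^Ce^{S_2/b},\qquad \mathcal D(f)\le CSe^{-S}.
$$

*Proof.* Move $\mu$ by the diffeomorphism of Lemma 1.

*An exact transport.* An orbit crosses $\partial\Omega$ at most once, so $(y,r)\mapsto\Phi_r(y)$ embeds $\partial\Omega\times\mathbb R$ in $\mathcal C$. By property 3, $\omega=e^r\,dr\,d\sigma(y)$ in these coordinates, for a smooth positive measure $\sigma$.

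Fix a small $r_0\le1$, so that the collar $\{0<r\le r_0\}$ lies in $\{t>2\}$. On this collar write $\mu=m(y,r)\,dr\,d\sigma$ and define

$$
\tau(y,r)=-\log\int_0^r m(y,r')\,dr' .
$$

For small $r_0$, (2) gives $\partial_r\log m\asymp r^{-\beta-1}$ and $|\nabla_ym|\le C\partial_rm$. Hence $\int_0^rm\,dr'\asymp r^{\beta+1}m(y,r)$, and

$$
\tau\asymp r^{-\beta},\qquad -\partial_r\tau\asymp r^{-\beta-1},\qquad |\nabla_y\tau|\le Cr^{-\beta-1}. \tag{6}
$$

In particular, we may assume that $\tau+r$ is positive and decreasing in $r$.

Let $\chi(r)$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ near $r_0$. Put $n=\chi\cdot(\tau+r)$ on the collar and $n=0$ on the rest of $\Omega$. The map $\iota(x)=\Phi_{-n(x)}(x)$ acts on the collar by $r\mapsto r-n$. It is a diffeomorphism of $\Omega$ onto $\Omega\cup\{r\le0\}$.

The complement of this image lies in $\Phi_{-s}(\mathbb R^d\setminus\Omega)$ for every $s>0$, so it has Gaussian measure zero. The pullback $\iota^*\gamma$ is therefore a probability measure on $\Omega\subset\mathbb R^d$. Near $\partial\Omega$ the map is $r\mapsto-\tau$, and there

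$$
\iota^*\gamma=-e^{-\tau}\partial_r\tau\,dr\,d\sigma=\mu .
$$

By Moser's theorem, after one more fixed change of variables we have $\mu=\iota^*\gamma$.

*Truncation.* Choose a smooth $\eta$ with $0\le\eta'\le1$, $\eta(s)=s$ for $s\le S-1$, and $\eta(s)=S$ for $s\ge S+1$. Let $n_S=\eta\circ n$ on $\Omega$ and $n_S=S$ elsewhere. This function is smooth and nonincreasing along orbits, and (6) gives $|\nabla n_S|\le CS^C$. Define

$$
F(x)=\Phi_{S_1-n_S(x)}(x),\qquad g=T_{S_1}\circ F .
$$

On orbits that cross $\partial\Omega$, the map $F$ is an increasing bijection in $r$. On every other orbit $n_S$ is constant. Thus $F$ is bijective. With $s=S_1-n_S(x)\in[-S_2,S_1]$,

$$
\mathrm DF(x)=\mathrm D\Phi_s(x)\,(I-u\otimes dn_S).
$$

The last factor has determinant $1-dn_S(u)\ge1$, so it and its inverse have norm at most $CS^C$.

If $s>0$, then $x\in\Omega$ and its forward orbit stays in $\Omega$. If $s<0$, then $x$ is in the collar or outside $\Omega$, so the orbit from $F(x)$ to $x$ spends time at most $1$ in $\Omega$. In all cases (5) gives

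$$
\|\mathrm DF\|\le CS^Ce^{S_1/a},\qquad \|(\mathrm DF)^{-1}\|\le CS^Ce^{S_2/b}. \tag{7}
$$

The map $g$ is the identity on $\{t\le2\}$ and equals $T_S$ on $\{t\ge t_1\}$. It therefore defines a diffeomorphism of $\mathbb R^d$ that takes $\{1\le t\le t_1\}$ onto $\{1\le t\le t_1+S\}$. On these bands, (4) converts (7) to the Euclidean metric at the cost of a factor $C\sqrt S$. On $\{t\ge t_1\}$, (4) puts the Euclidean singular values of $\mathrm Dg$ between $cS^{-1/2}$ and $CS^{1/2}$. This proves both Lipschitz bounds.

*The error.* The map $T_{S_1}\circ\Phi_{S_1}$ preserves $\omega$, so $q=p$ on $\{x\in\Omega:n(x)<S-1\}$. The rest of $\Omega$ is carried by $\iota$ into $\Phi_{2-S}(\mathbb R^d\setminus\Omega)$, and so has $\mu$-measure at most $e^{2-S}$. Hence $\mathrm{TV}\le e^{2-S}$.

On $\Omega$ we have $|g|^2\le CS$ and $|\det\mathrm Dg|\ge\operatorname{Lip}(f)^{-d}$. Thus $q\ge e^{-CS}$ there. Since $p$ is bounded, $\mathrm{KL}\le CSe^{-S}$. ∎

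### E. Rates of Approximation

We can now state the main result.

**Theorem 1.** *Let $K,L\ge2$. For each of the three losses, the following hold.*

*(i) If $\Omega$ has type $(a,b)$ and $\min(K,L)\ge\Lambda^C$, then $\mathcal E(K,L)\le\Lambda^CK^{-b}L^{-a}$.*

*(ii) If $\pi_j(\Omega)\ne0$ for some $j\ge1$, then $\mathcal E(K,L)\ge cK^{-(j+1)}L^{-j}$.*

*(iii) If $d=3$ and $\Omega$ is knotted, then $\mathcal E(K,L)\ge c\Lambda^{-3}K^{-1}L^{-1}$.*

*Proof of (i).* Apply Lemma 2 with $S_1=a\log(L/\Lambda^{C_1})$ and $S_2=b\log(K/\Lambda^{C_1})$. Since $S\le d\Lambda$, a large constant $C_1$ absorbs the factors $CS^C$. ∎

For the lower bounds, fix an admissible flow. Given a compact set $Y\subset\Omega$, let $V$ be uniform on a small fixed ball about the origin. For every $y\in Y$ the law of $y+V$ is at most $C\mu$, so

$$
\operatorname{Law}\big(g(y+V)\big)\le C\nu. \tag{8}
$$

*Proof of (ii).* Choose $\epsilon>0$ such that the inclusion of $\Omega$ in its open $\epsilon$-neighborhood is a homotopy equivalence. For $z,z'\in\mathbb R^d$, put

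$$
z_\alpha=z\cos\alpha+z'\sin\alpha,\qquad 0\le\alpha\le\pi/2.
$$

Call $(z,z')$ *bad* if $\operatorname{dist}(f(z_\alpha),\Omega)\ge\epsilon/2$ for some $\alpha$. For a bad pair, either $f(z)\notin\Omega$ or

$$
K\int_0^{\pi/2}|\dot z_\alpha|\,\mathbf 1\{f(z_\alpha)\notin\Omega\}\,d\alpha\ge\epsilon/2 .
$$

Under $\gamma\otimes\gamma$, the vectors $z_\alpha$ and $\dot z_\alpha$ are independent standard Gaussians. By (3) and Markov's inequality, the bad pairs have probability at most $CK\delta$. By the second inequality in (3), the same bound holds under $\nu\otimes\gamma$.

Take a smooth map $\lambda:\mathbb S^j\to\Omega$ that is not null-homotopic. Use (8) with $Y=\lambda(\mathbb S^j)$, and let $Z\sim\gamma$ be independent of $V$. The map

$$
H(x,\alpha)=f\big(g(\lambda(x)+V)\cos\alpha+Z\sin\alpha\big)
$$

contracts $\lambda+V$ to a point. For every $V$ and $Z$ it must therefore reach distance $\epsilon$ from $\Omega$.

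The map $H$ is $CKL$-Lipschitz in $x$. Fix a $c/(KL)$-net of $\mathbb S^j$ with at most $C(KL)^j$ points. For some point $x$ of this net, the pair $(g(\lambda(x)+V),Z)$ is bad. A union bound and (8) give $1\le C(KL)^jK\delta$. ∎

*Proof of (iii).* We show that a small error would place a knotted part of the complement inside an open set homotopy equivalent to a graph.

*Step 1: a test graph.* Let $X$ be a component of $\mathbb S^3\setminus\Omega$ that is not a handlebody. Since $\Omega$ is connected, both $\partial X$ and $\mathbb S^3\setminus X$ are connected. By Alexander's theorem $X$ is irreducible. A compact orientable irreducible 3-manifold with nonempty boundary and free fundamental group is a handlebody [19, Ch. 5]. Hence $\pi_1(X)$ is not free.

Let $\Sigma\subset\Omega$ be a parallel copy of $\partial X$. Let $\Gamma\subset\Sigma$ be a finite piecewise smooth graph whose complement in $\Sigma$ is an open disc. The space $\mathbb S^3\setminus\Gamma$ consists of the two sides of $\Sigma$ joined along this disc. By van Kampen's theorem, $\pi_1(X)$ injects into $\pi_1(\mathbb S^3\setminus\Gamma)$. The same holds for $\Gamma+V$, because a small translation of $\Gamma$ extends to a diffeomorphism supported in $\Omega$.

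Remove a thin collar from $X$ to obtain $X'$, at distance $\epsilon>0$ from $\Omega$. Extend $g$ by $g(\infty)=\infty$, and set

$$
A=g(X'),\qquad G=g(\Gamma+V).
$$

The group $\pi_1(A)$ is not free, and it injects into $\pi_1(\mathbb S^3\setminus G)$. Also $\operatorname{dist}(A,g(\Omega))\ge\epsilon/K$.

*Step 2: hitting probabilities.* For $0<r\le1$, the graph $\Gamma$ has an $(r/L)$-net of at most $CL/r$ points. Writing $E^r$ for the closed $r$-neighborhood of a set $E$, we get from (8)

$$
\Pr(G\cap E\neq\emptyset)\le C(L/r)\,\nu(E^r). \tag{9}
$$

Let $R\ge2$. With $r=1/R$, (3) and the Gaussian tail bound give

$$
\Pr\big(G\not\subset B(0,R)\big)\le CLR^2e^{-R^2/2}+CLR\delta. \tag{10}
$$

Choose $R$ so that $R^2e^{-R^2/2}=c_0/L$, where $c_0$ is small enough that the first term is at most $1/2$. Then $R^2\le C\Lambda$.

*Step 3: nested partitions.* Let $i\ge0$ be the least integer with $\ell:=2^{-i}/R\le\epsilon/(2K)$. Then $i\le C\Lambda$ and $1/\ell\le CK\Lambda^{1/2}$.

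Shift the cubical grid of side $1/R$ by a uniform random vector independent of $V$. Let $P$ be the union of its closed cubes that meet the closed ball $B(0,R)$. Repeatedly divide into eight each cube of $P$ that meets $G$ and has side greater than $\ell$. Call the resulting closed cubes *leaves*.

A cube $I_1\times I_2\times I_3$ meets the ball exactly when $\sum_k\operatorname{dist}(0,I_k)^2\le R^2$. It follows that $P$ is star-shaped about $0$, so dilation contracts $\mathbb S^3\setminus P$ to $\infty$.

*Step 4: if $G\subset B(0,R)$, then $A$ meets an edge of a leaf.* Suppose it does not. Let $U$ be $\mathbb S^3$ with all edges of leaves, and all leaves meeting $G$, removed. A leaf meeting $G$ has diameter less than $2\ell$, so it misses $A$. Thus

$$
A\subset U\subset\mathbb S^3\setminus G.
$$

The open set $U$ is a union of chambers and walls. The chambers are $\mathbb S^3\setminus P$ and the interiors of the remaining leaves. The walls are disjoint open squares, each lying between two chambers.

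Thicken the walls to disjoint thin open bipyramids. Together with the chambers, these form an open cover of $U$ by contractible sets. Nonempty pairwise intersections are convex, and there are no triple intersections. By the nerve theorem [20, Cor. 4G.3], $U$ is homotopy equivalent to a graph. So $\pi_1(A)$ injects into a free group and is itself free, contrary to Step 1.

*Step 5: the probability of meeting an edge.* Let $\mathcal N$ be a maximal $\ell$-separated subset of $A\cap B(0,R+2/R)$. This set is not random, and every point of $A\cap P$ is within $\ell$ of it. The open balls of radius $\ell/2$ about its points are disjoint and miss $g(\Omega)$. On each of them $\varphi$ varies by a bounded factor, so (3) gives

$$
\sum_{z\in\mathcal N}\varphi(z)\le C\delta\ell^{-3}. \tag{11}
$$

A fixed point lies within $\ell$ of an edge of the shifted grid of side $r$ with probability at most $C(\ell/r)^2$.

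Consider first the leaves of side $1/R$. On $\mathcal N$ we have $\varphi\ge c/(LR^2)$, so $\#\mathcal N\le C\delta LR^2\ell^{-3}$. The probability that $A$ meets an edge of such a leaf is therefore at most $C\delta LR^4/\ell$.

Now suppose that $A$ meets an edge of a leaf of side $r$, where $\ell\le r<1/R$. The parent of this leaf meets $G$. Hence some $z\in\mathcal N$ is within $\ell$ of an edge of the grid of side $r$, and within $5r$ of $G$. For fixed $z$ these two events are independent. By (9), the probability is at most

$$
C\,\frac{\ell^2}{r^2}\,\frac Lr\sum_{z\in\mathcal N}\nu\big(B(z,6r)\big). \tag{12}
$$

Since $r\le1/R$, we have $\gamma(B(z,6r))\le Cr^3\varphi(z)$. Every point belongs to at most $C(r/\ell)^3$ of these balls. By (3) and (11), the sum in (12) is at most $C(r/\ell)^3\delta$. Thus (12) is at most $C\delta L/\ell$.

Summing over the $i$ smaller scales, and using Step 4 and (10), we obtain

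$$
1\le\tfrac12+CLR\delta+C(R^4+i)\,\delta L/\ell\le\tfrac12+C\Lambda^3KL\,\delta .
$$

This proves (iii). ∎

## III. Examples and Classification

In this section, $\approx$ means equality up to powers of $\Lambda$, in the range $\min(K,L)\ge\Lambda^C$. The first case is that of data spread in a tube around a low-dimensional manifold.

**Corollary 1.** *Let $Q\subset\mathbb R^d$ be a closed connected smooth manifold with $1\le\dim Q\le d-4$. Let $\Omega$ be a tubular neighborhood of $Q$, and let $j$ be least with $\pi_j(Q)\neq0$. Then (1) holds.*

*Proof.* By the Hurewicz theorem, $j$ exists and $j\le\dim Q\le d-4$. By Theorem 1, it suffices to show that $\Omega$ has type $(j,j+1)$.

We use Wall's theorem [21, Thm. 3]. If $M$ is a compact connected smooth cobordism of dimension $d$, and $(M,\partial_-M)$ is $r$-connected with $r\le d-4$, then $M$ is built from $\partial_-M$ with handles of index greater than $r$.

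The pair $(\overline\Omega\setminus\operatorname{int}B_0,\partial B_0)$ is $(j-1)$-connected, because both spaces are. This gives $a=j$.

Next let $M=B_1\setminus\Omega$. It is homotopy equivalent to $\mathbb R^d\setminus Q$, which is simply connected by general position. The boundary $\partial\Omega$ is a bundle over $Q$ whose fiber is a sphere of dimension at least three. It is connected, so $(M,\partial\Omega)$ is 1-connected. If $j\ge2$, then $\partial\Omega$ is also simply connected, and excision gives

$$
H_k(M,\partial\Omega)\cong H_k(B_1,\overline\Omega)\cong\widetilde H_{k-1}(Q)=0\qquad(k\le j).
$$

By the relative Hurewicz theorem, the pair is $j$-connected. This gives $b=j+1$. ∎

With $K=L$, the rate is thus $L^{-3}$ for circles, tori and $SO(3)$, and $L^{-(2k+1)}$ for the sphere $\mathbb S^k$. In low dimensions every support can be treated.

**Corollary 2.** *Let $d\in\{2,3\}$. If $\overline\Omega$ is diffeomorphic to a ball, then $\mathcal E(L,L)\le\exp(-L^c)$ for large $L$. Otherwise exactly one row of the following table applies.*

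| $d$ | Support | $\mathcal E(K,L)\approx$ | At $K=L$ |
|---|---|---|---|
| 2 | a disc with holes | $K^{-2}L^{-1}$ | $L^{-3}$ |
| 3 | knotted | $K^{-1}L^{-1}$ | $L^{-2}$ |
| 3 | not knotted, with a boundary component of positive genus | $K^{-2}L^{-1}$ | $L^{-3}$ |
| 3 | a ball with ball-shaped cavities | $K^{-3}L^{-2}$ | $L^{-5}$ |

*Proof.* For a ball, $\psi$ can be chosen without critical points. The proofs of Lemmas 1 and 2 then give Lipschitz constants at most $CS^C$, with no exponential factors. Take $S$ to be a small power of $L$.

A planar domain with holes has $\pi_1\ne0$. It is built with 1-handles, and its holes are filled by 2-handles. It therefore has type $(1,2)$, and parts (i) and (ii) of Theorem 1 match.

A knotted domain has type $(1,1)$, and parts (i) and (iii) match.

In the remaining cases every component of $\mathbb S^3\setminus\Omega$ is a handlebody. Each is built from its boundary with 2-handles and one 3-handle. In the unbounded component, the 3-handle can be taken to be the exterior of $B_1$. Hence $\Omega$ has type $(1,2)$. If some component has positive genus, Alexander duality gives $H_1(\Omega)\ne0$, and (ii) applies with $j=1$.

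Otherwise all the components are balls. Then $\overline\Omega$ is built from $B_0$ with one 2-handle per cavity, and the cavities are filled by 3-handles. So $\Omega$ has type $(2,3)$, and $\pi_2(\Omega)\ne0$ when there is a cavity. ∎

The exterior of a knot is a handlebody only for the unknot. A tube around a trefoil thus has rate $L^{-2}$, while a tube around a round circle has rate $L^{-3}$, although the two supports are diffeomorphic.

The lower bounds apply to every architecture. For example, a continuous normalizing flow whose velocity satisfies $\int\operatorname{Lip}(v_t)\,dt\le B$ has both Lipschitz constants at most $e^B$. If $\pi_j(\Omega)\ne0$, its excess negative log-likelihood is at least $ce^{-(2j+1)B}$, for any amount of training data.

## IV. Conclusions

For smooth bump densities, this paper has determined the rate of the divergence found in [8], in likelihood and in total variation. The rates are sharp up to logarithms in each of the two Lipschitz constants. They cover all smooth connected supports in dimensions two and three, and all tubes of codimension at least four.

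The upper bounds concern smooth diffeomorphisms and do not bound the size of a network that realizes them. For other supports in dimension four and above, the bounds of Theorem 1 hold but need not match. For densities with a sharp edge, only the lower bounds have been proved.

## Appendix

*Proof of Lemma 1.* For now, identify $\mathbb R^d\setminus\{0\}$ with all of $\mathcal C$ by $t=\log|x|$. Then $\psi=t$ for large $|t|$.

*The field.* Around each critical point choose a small Morse chart, a coordinate ball disjoint from $\partial\Omega$ and from the other charts. At a point of index $k\ge1$, its coordinates are $\zeta=(x,y)\in\mathbb R^{d-k}\times\mathbb R^k$, with $\psi=\text{const}+|x|^2-|y|^2$.

Choose a smooth positive measure $m_0$ that is Lebesgue measure in the charts and $dt\,d\theta$ for large $|t|$. A partition of unity gives a field $v$ with $d\psi(v)<0$ away from the critical points, with $v=-\partial_t$ for large $|t|$, and with

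$$
v=(-|x|^2x,\ y/k)
$$

in each chart. For a constant $N>0$, put

$$
\kappa=\operatorname{div}_{m_0}v-N\,d\psi(v).
$$

Near a critical point, $\operatorname{div}_{m_0}v=1+O(|\zeta|^2)$ is positive. Away from these neighborhoods the divergence is bounded and $d\psi(v)\le-c$. So we can fix $N$ large enough that $\kappa>0$ everywhere. Define

$$
u=v/\kappa,\qquad \omega'=\kappa e^{-N\psi}m_0 .
$$

Then

$$
\operatorname{div}_{\omega'}u=\frac{\operatorname{div}_{m_0}(e^{-N\psi}v)}{\kappa e^{-N\psi}}=1 .
$$

The field $u$ is complete, and it crosses $\partial\Omega=\{\psi=0\}$ transversally into $\Omega$.

*The derivative bounds.* Use a Riemannian metric that is Euclidean in the charts and is the product metric for large $|t|$. It is uniformly equivalent to the product metric. For a tangent vector $\xi_s$ transported by the flow,

$$
\frac d{ds}\log|\xi_s|=\frac{\langle\nabla_{\xi_s}u,\xi_s\rangle}{|\xi_s|^2}. \tag{13}
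$$

This quantity is bounded, and it vanishes outside a compact set $\mathcal K$ containing the charts.

Call the ball of half the radius in each chart its *core*. On $\mathcal K$ outside the cores we have $d\psi(u)\le-c$. Since $\psi$ is monotone along orbits and bounded on $\mathcal K$, an orbit spends bounded total time there. That time contributes $O(1)$ to the integral of (13). Each passage from the edge of a chart to its core takes time at least $c$, so only boundedly many visits to charts reach a core.

In a chart, $\kappa=1+O(|\zeta|^2)$ and $\nabla\kappa=O(|\zeta|)$. Therefore

$$
\mathrm Du=\operatorname{diag}(0,I/k)+O(|\zeta|^2),
$$

and (13) lies between $-C|\zeta|^2$ and $1/k+C|\zeta|^2$. During a visit,

$$
\frac d{ds}|x|^2\le-c|x|^4,\qquad \frac d{ds}|y|^2\ge c|y|^2 .
$$

Over a visit of duration at most $s$, these give $\int|x|^2\le C\log(2+s)$ and $\int|y|^2\le C$. We have $k\ge a$ in $\Omega$ and $k\ge b$ outside it. Integrating (13) now yields (5).

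*Normalization.* For large $|t|$ we have $\kappa=N$. After the change of coordinate $t\mapsto Nt$, both $u=-\partial_t$ and $\omega'=\omega$ hold outside a compact set. For large $t_2$, the divergence theorem gives

$$
\omega'\{|t|\le t_2\}=e^{t_2}-e^{-t_2}=\omega\{|t|\le t_2\}.
$$

By Moser's theorem, a compactly supported diffeomorphism of $\mathcal C$ carries $\omega'$ to $\omega$. Follow it by a translation $T_{t_0}$, which multiplies the measure by a constant and does not affect divergences. Transport $u$ and $\Omega$ by these maps. They are bi-Lipschitz on $\mathcal C$, so properties 2–4 hold.

The composite map $\mathbb R^d\setminus\{0\}\to\mathcal C$ is $x\mapsto(x/|x|,\,N\log|x|+t_0)$ outside a compact shell. Enlarge this shell to contain $\partial\Omega$ and every point corresponding to $u\ne-\partial_t$. For large $t_0$, its image lies in a band $\{2<t<t_1\}$, which gives property 1.

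Under the identification of Section II-C, the composite takes this shell onto another shell in $\mathbb R^d$, and it is radial near both boundary spheres. Extend it radially to a diffeomorphism of $\mathbb R^d$ that is the identity near $0$ and near infinity. This is the diffeomorphism in the statement. ∎

## References

[1] D. J. Rezende and S. Mohamed. Variational inference with normalizing flows. *ICML*, 2015.

[2] G. Papamakarios, E. Nalisnick, D. J. Rezende, S. Mohamed, and B. Lakshminarayanan. Normalizing flows for probabilistic modeling and inference. *JMLR*, 22, 2021.

[3] J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, and J.-H. Jacobsen. Invertible residual networks. *ICML*, 2019.

[4] J. Behrmann, P. Vicol, K.-C. Wang, R. Grosse, and J.-H. Jacobsen. Understanding and mitigating exploding inverses in invertible neural networks. *AISTATS*, 2021.

[5] E. Dupont, A. Doucet, and Y. W. Teh. Augmented neural ODEs. *NeurIPS*, 2019.

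[6] J. Batson, C. G. Haaf, Y. Kahn, and D. A. Roberts. Topological obstructions to autoencoding. arXiv:2102.08380, 2021.

[7] M. D. Kvalheim and E. D. Sontag. Why should autoencoders work? *TMLR*, 2024.

[8] R. Cornish, A. L. Caterini, G. Deligiannidis, and A. Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML*, 2020.

[9] A. Verine, B. Negrevergne, F. Rossi, and Y. Chevaleyre. On the expressivity of bi-Lipschitz normalizing flows. arXiv:2107.07232, 2021.

[10] U. Tanielian, T. Issenhuth, E. Dohmatob, and J. Mary. Learning disconnected manifolds: a no GAN's land. *ICML*, 2020.

[11] A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

[12] M. Iske and C.-B. Schönlieb. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172, 2026.

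[13] J. Milnor. *Lectures on the h-Cobordism Theorem*. Princeton University Press, 1965.

[14] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120:286–294, 1965.

[15] K. Cieliebak and Y. Eliashberg. *From Stein to Weinstein and Back*. American Mathematical Society, 2012.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

[17] H. Federer and W. H. Fleming. Normal and integral currents. *Ann. of Math.*, 72:458–520, 1960.

[18] Y. Liokumovich, B. Lishak, A. Nabutovsky, and R. Rotman. Filling metric spaces. *Duke Math. J.*, 171, 2022.

[19] J. Hempel. *3-Manifolds*. Princeton University Press, 1976.

[20] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[21] C. T. C. Wall. Geometrical connectivity I. *J. London Math. Soc. (2)*, 3:597–604, 1971.
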